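# Surviving Fisher's underworld without a prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a statistician with no prior information report informative, frequentist-valid inferences and also back them with money? Martin's *invulnerability* property formalizes the second demand, and in a single study the answer is no. I show that over a sequence of studies the answer is yes, up to an arbitrarily small total loss. For every $\varepsilon>0$ there is a possibilistic inferential model that is strongly valid in each study and whose expected loss, summed over all studies, is at most $\varepsilon$ for every hypothesis, every price and every sequence of true parameters. The parameters may be chosen adversarially and are never revealed. Its long-run precision is exactly the best possible, even among methods allowed any sublinear loss. In contrast, $\varepsilon=0$ forces vacuous inference, and every method that reports ordinary probabilities can be made to lose money at a linear rate.

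## 1 Introduction

Statistical reports are read by people who pick out the ones worth acting on. A frequentist guarantee says how often a method errs overall, but not how often it errs among the reports picked out. A Bayesian guarantee survives the picking, provided that the prior is right. Science would like both guarantees, and it seldom has a prior.

Martin (2023) put this tension in monetary terms, using Fisher's (1957) "underworld," in which one agent bets on the long-run fortunes of another. A statistician publishes upper probabilities for hypotheses about an unknown parameter. A scrutinizer chooses a hypothesis and a price, and bets whenever the published numbers oblige the statistician to accept. Her inferential model (IM) is *invulnerable* if no such bet loses money in expectation. Martin proved that generalized Bayes is invulnerable, found it too conservative, and closed by asking whether a strongly valid possibilistic IM can be invulnerable too. Such an IM, he suggested, would settle how to balance behavioral and statistical reliability.

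The case of most interest is that of no prior information, and there an invulnerable IM can say nothing at all (Proposition 1). A later revision (Martin, 2026) adopts a different notion, in which the scrutinizer must bet whatever the data, and shows that strong validity implies it. Here I keep the original bets and take Fisher's long run literally. The statistician faces a sequence of studies, each with its own parameter. She assumes nothing about how the parameters arise and never learns any of them. The stake is one dollar per study.

- *The balance is attainable.* For any $\varepsilon>0$, she can be strongly valid in every study while risking at most $\varepsilon$ dollars of expected loss over her whole career.
- *Its cost is determined exactly.* Her long-run precision equals that of an oracle who is told the marginal distribution of the data and must be exactly invulnerable in one study. No strongly valid possibilistic IM with sublinear loss does better (Theorem 1).
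- *The cost is modest.* For a normal mean, her 95% intervals need be only about 19% longer than the classical ones, in a long-run capped average. These intervals also keep their error rate under every fixed selection rule, including rules she knows nothing about (Theorem 2).
- *Imprecision is necessary.* Any method that reports ordinary probabilities, however it learns from earlier studies, can be made to lose linearly on a half-line hypothesis (Proposition 2).

Betting tests of confidence statements go back to Buehler (1959), and learning a prior from parallel studies to Robbins (1951). For arbitrary hidden sequences, the closest work is that of Rustichini (1999) and Perchet (2010, 2011) on games with partial monitoring. From it I take two ideas: forecast the observable signal in a calibrated way (Foster and Vohra, 1998), and respond to all hidden distributions compatible with the forecast. Those methods control average payoffs. A loss of $o(n)$ in $n$ studies, however, guarantees nothing about a hypothesis that is rarely rejected.

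Finite-sample guarantees are available from alpha-investing (Foster and Stine, 2008) and its extension to intervals (Weinstein and Ramdas, 2020). These adapt to one stream of selection decisions, which the statistician must observe. The IMs below have a finite-sample guarantee for all hypotheses at once, together with optimal precision. The main new tools are a forecaster whose calibration bound is essentially never violated (Lemma 1) and a way to repair an almost invulnerable IM at negligible cost (Lemma 2).

Section 2 gives the setup. Section 3 defines invulnerability over a career and shows what cannot be done. Section 4 manufactures partial priors from past data, and Section 5 uses them to prove the main results.

## 2 Problem setup

### 2.1 Model formulation

The parameter space $\mathbb T$ is a closed subset of $\mathbb R^d$, and the sample space $\mathbb Y$ is Polish. The distribution $\mathsf P_\theta$ has a jointly Borel density $p_\theta(y)$ with respect to a $\sigma$-finite measure $\nu$. I assume the following throughout.

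- **A1.** For each $y$, the function $\theta\mapsto p_\theta(y)$ is bounded and continuous.
- **A2.** For each compact $B\subseteq\mathbb Y$, $\mathsf P_\theta(B)\to0$ as $|\theta|\to\infty$. This is void if $\mathbb T$ is compact.

The normal location, Poisson, binomial and multinomial models all qualify.

A prior $G$ is a Borel probability measure on $\mathbb T$, and priors carry the weak topology. Write $\mathsf E_G$ for expectation when $\Theta\sim G$ and $Y\sim\mathsf P_\Theta$. Let $M_G$ be the marginal law of $Y$ and $m_G$ its density. A *partial prior* is a set of priors. An important one is
$$[G]=\{Q: M_Q=M_G\},$$
the set of priors that data cannot distinguish from $G$. Two facts will be used repeatedly.

- **F1.** The maps $\theta\mapsto\mathsf P_\theta$ and $G\mapsto M_G$ are continuous in total variation.
- **F2.** If $M_{Q_j}\to M_G$ weakly, then $(Q_j)$ is tight and its limit points lie in $[G]$.

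F1 follows from A1 and Scheffé's theorem. For F2, take a compact $B$ with $M_{Q_j}(B)\ge1-\eta$ for all $j$. Each $Q_j$ then gives mass at least $1-2\eta$ to $\{\theta:\mathsf P_\theta(B)>1/2\}$, which is bounded by A2. The limit points are identified by F1.

### 2.2 Statistical inference

A *contour* is a function $\pi:\mathbb T\to[0,1]$ with supremum 1. Its upper probability and its plausibility regions are
$$\overline\Pi(H)=\sup_{\theta\in H}\pi(\theta),\qquad C_\alpha(\pi)=\{\theta:\pi(\theta)>\alpha\}.$$
A *one-study IM* returns a contour depending on the data $Y$ and on an independent uniform seed $R$. It is required to be jointly Borel in $(R,Y,\theta)$. Hypotheses $H$ are Borel sets, so the suprema and diameters used below are universally measurable. IMs are possibilistic in this sense unless I say otherwise.

The IM is *strongly valid* if $\mathsf P_\theta\{\pi(\theta)\le\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. This is Martin's strong validity under a vacuous prior, and it makes each $C_\alpha(\pi)$ a confidence region. Raising a contour preserves it. The *vacuous* contour is $\pi\equiv1$.

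If $\overline\Pi(H)<\alpha$, the statistician will sell, for $\alpha$ dollars, a ticket that pays one dollar if $H$ is true. Her payoff is
$$f^{H,\alpha}=\{\alpha-1(\Theta\in H)\}\,1\{\overline\Pi(H)<\alpha\}.\tag{1}$$
This is the gamble of Martin (2023), with his $(H,\beta)$ equal to my $(H^c,1-\alpha)$.

**Definition 1** (Martin, 2023). A one-study IM is *invulnerable relative to* a partial prior $\mathcal Q$ if $\mathsf E_Q f^{H,\alpha}\ge0$ for all $Q\in\mathcal Q$, all $H$ and all $\alpha\in[0,1]$.

## 3 Invulnerability over a career

In study $t=1,2,\ldots$, Nature first chooses $\Theta_t$. It may randomize, and it knows the statistician's method and the entire past. Let $\mathcal F_{t-1}$ contain everything up to and including this choice. Given $\mathcal F_{t-1}$, a uniform seed $R_t$ and data $Y_t\sim\mathsf P_{\Theta_t}$ are drawn independently. A *sequential IM* reports a contour $\pi_t$ that depends only on $(R_s,Y_s)_{s\le t}$, again in a jointly Borel way. Let $f_t^{H,\alpha}$ be the payoff (1) in study $t$.

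Call a strategy for Nature a *scenario*. Every deterministic parameter sequence is a scenario. In the *iid-$G$ scenario*, each $\Theta_t$ is drawn from $G$ independently of the past. A scenario is *tight* if the measures
$$\bar G_n=\frac1n\sum_{t\le n}\operatorname{Law}(\Theta_t),\qquad n\ge1,$$
form a tight family. This holds whenever $n^{-1}\sum_{t\le n}\mathsf E|\Theta_t|$ is bounded, so it always holds for compact $\mathbb T$. Tightness will be needed only for statements about precision.

A sequential IM is *strongly valid* if $\mathsf P\{\pi_t(\Theta_t)\le\alpha\mid\mathcal F_{t-1}\}\le\alpha$ for all $t$, all $\alpha$ and all scenarios.

**Definition 2.** A sequential IM is *$\varepsilon$-invulnerable* if
$$\mathsf E\sum_{t\le\tau}f_t^{H,\alpha}\ge-\varepsilon\tag{2}$$
for every scenario, every $H$, every $\alpha\in[0,1]$ and every bounded stopping time $\tau$.

The allowance $\varepsilon$ does not grow with the number of studies. For a statistical reading, say that $H$ is rejected in study $t$ when $\overline\Pi_t(H)<\alpha$. Then (2) is
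$$\mathsf E(\text{false rejections of }H)\le\alpha\,\mathsf E(\text{rejections of }H)+\varepsilon.$$
So a single stream of reports must control the marginal false discovery rate for whatever question a reader brings to it.

Definition 2 makes sense for any reported upper probabilities, and the next two results do not assume that they are possibilistic. The first shows that the statistician needs both a positive allowance and a memory.

**Proposition 1** (no allowance, or no memory, implies vacuity). *Suppose the $\mathsf P_\theta$ are mutually absolutely continuous. Suppose also that a sequential IM is either $0$-invulnerable, or is $\varepsilon$-invulnerable and uses the same one-study IM every time. Then $\overline\Pi_t(H)=1$ almost surely, for every non-empty $H$, every $t$ and every scenario.*

*Proof.* Take $\Theta_t\equiv\theta\in H$. For $\alpha<1$, (2) gives
$$\sum_{t\ge1}\mathsf P\{\overline\Pi_t(H)<\alpha\}\le\frac{\varepsilon}{1-\alpha}.\tag{3}$$
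Every term vanishes if $\varepsilon=0$ or if the terms are all equal. In any other scenario, the law of $(R_s,Y_s)_{s\le t}$ is absolutely continuous with respect to its law in this one. ∎

The second result is a long-run counterpart of the false confidence theorem of Balch, Martin and Ferson (2019). It covers hierarchical Bayes, empirical Bayes and fiducial methods alike. The proof adapts the familiar bisection argument against online learning of thresholds.

**Proposition 2** (precise IMs lose linearly). *Let $\mathbb T\subseteq\mathbb R$ contain an open interval, and suppose that every report is a probability measure $\Pi_t$. There are a half-line $H$ and a deterministic, convergent parameter sequence such that*
$$\liminf_n\frac1n\,\mathsf E\sum_{t\le n}f_t^{H,\alpha}\le-\frac{1-\alpha}{2}\qquad\text{for all }\alpha\in(\tfrac12,1).$$

*Proof.* Let $I_0\subseteq\mathbb T$ be a bounded open interval. Put $n_0=0$ and $n_j=j!$, and let block $j$ consist of the studies $n_{j-1}<t\le n_j$.

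Suppose the earlier blocks and $I_{j-1}$ have been fixed. Provisionally set the parameter throughout block $j$ equal to the midpoint $c_j$ of $I_{j-1}$. In each study, at least one of $(-\infty,c_j)$ and $(c_j,\infty)$ receives probability at most $1/2$. So one of them, $A_j$, does so in an expected proportion at least $1/2$ of the block. By F1, the block's parameter can be moved to a nearby point $\vartheta_j\in A_j\cap I_{j-1}$ while keeping this proportion at least $1/2-1/j$. Let $I_j$ be an open interval whose closure lies strictly between $c_j$ and $\vartheta_j$.

The intervals shrink to a point $c$, and $\vartheta_j\to c$. By symmetry, assume that $A_j=(c_j,\infty)$ for infinitely many $j$, and put $H=(c,\infty)$. For those $j$ we have $\vartheta_j\in H\subseteq A_j$. Thus a bet is made whenever $\Pi_t(A_j)\le1/2$, and every bet in the block loses $1-\alpha$. The expected total payoff at time $n_j$ is at most
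$$n_{j-1}-(1-\alpha)(1/2-1/j)(n_j-n_{j-1}).$$
Divide by $n_j$ and let $j\to\infty$. ∎

## 4 Manufacturing partial priors

The plan is to announce a partial prior before each study and then use a one-study IM that is invulnerable relative to it. An announcement need not describe the next parameter. It is enough that it describes the parameters, on average, over the studies in which it is made. This is a form of calibration for sets of probabilities (cf. Grünwald and Halpern, 2011).

### 4.1 Forecasting with abstention

Ordinary calibrated forecasts may be badly wrong on their first uses, which a small allowance cannot absorb. The forecaster below introduces each forecast with a tiny weight, raises that weight slowly, and abstains with the weight left over. The hedging step is Blackwell's (1956). Slow entry has a precedent in the loss-free prediction strategies of Kapralov and Panigrahy (2011).

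**Lemma 1** (calibration at all times). *Let $\mathbb X$ be a compact convex subset of a Hilbert space, with diameter at most 1. Let $x_1,\ldots,x_K\in\mathbb X$ be a $\delta$-net, and let $\kappa\in(0,1]$. There are an integer $D\ge1$ and weights $q_{t,k}\ge0$ with $\sum_kq_{t,k}\le1$, each a Borel function of $X_1,\ldots,X_{t-1}$, such that for every sequence $X_1,X_2,\ldots$ in $\mathbb X$:*

*(i) for all $n$ and $k$,*
$$\Big\|\sum_{t\le n}q_{t,k}(X_t-x_k)\Big\|\le2\delta\Big(\kappa+\sum_{t\le n}q_{t,k}\Big);\tag{4}$$

*(ii) $\sum_kq_{t,k}=1$ for all but at most $D$ values of $t$.*

*For fixed $K$ and $\delta$, one can take $D=O(\log^2(1/\kappa))$ as $\kappa\to0$.*

*Proof.* Choose $\lambda\in(0,1/2]$ such that
$$K\lambda\{1+\log(1/(\lambda\kappa))\}\le\delta^2.$$
Before a given round, with sums running over the earlier rounds, put
$$N_k=\kappa+\sum_tq_{t,k},\qquad\bar x_k=\frac1{N_k}\Big(\kappa x_k+\sum_tq_{t,k}X_t\Big)\in\mathbb X.$$
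Let $u_k$ be $\bar x_k$ minus its projection onto the closed ball of radius $\delta$ about $x_k$. Initially every $u_k$ is zero.

If $x$ lies in the $k$th ball, then $\langle u_k,x-\bar x_k\rangle\le0$. The balls cover $\mathbb X$, so the minimax theorem gives a probability vector $w$ with
$$\sum_kw_k\langle u_k,x-\bar x_k\rangle\le0\qquad\text{for all }x\in\mathbb X.\tag{5}$$
Take the solution of least Euclidean norm, which is a Borel choice. Set
$$\gamma_k=\sigma w_k,\qquad q_k=\frac{N_k\gamma_k}{1-\gamma_k},$$
where $\sigma$ is the largest number in $(0,\lambda]$ for which $\sum_kq_k\le1$.

Let primes denote values after this round's outcome $X$ is observed. Then
$$N_k'=N_k+q_k,\qquad\gamma_k=q_k/N_k',\qquad\bar x_k'=\bar x_k+\gamma_k(X-\bar x_k).$$
Comparing with the old projection gives $\|u_k'\|\le\|u_k+\gamma_k(X-\bar x_k)\|$. By (5),
$$\sum_k\|u_k'\|^2\le\sum_k\|u_k\|^2+\sum_k\gamma_k^2.$$
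Since $\gamma_k=(N_k'-N_k)/N_k'$ and $\gamma_k\le\min(\lambda,1/N_k')$,
$$\gamma_k^2\le\int_{N_k}^{N_k'}\min(\lambda,1/z)\,\frac{dz}{z}.$$
Over all rounds these integrals total at most the integral from $\kappa$ to $\infty$, which is $\lambda\{1+\log(1/(\lambda\kappa))\}$. Hence $\sum_k\|u_k\|^2\le\delta^2$ at all times. So $\|\bar x_k-x_k\|\le2\delta$, which is (4).

If $\sum_kq_k<1$, then $\sigma=\lambda$, so some $k$ has $\gamma_k\ge\lambda/K$. For that $k$ we have $N_k'\le K/\lambda$ and $\log(N_k'/N_k)\ge\lambda/K$. Each $N_k$ starts at $\kappa$ and never decreases. The number of such rounds is therefore at most $(K^2/\lambda)\log(K/(\lambda\kappa))$. Finally, $\lambda$ can be taken of order $1/\log(1/\kappa)$. ∎

### 4.2 The announcements

Fix continuous functions $\phi_i:\mathbb Y\to[0,1]$, $i\ge1$, whose integrals determine weak convergence. Put $\phi=(2^{-i}\phi_i)_{i\ge1}$. It takes values in $\mathbb X=\prod_i[0,2^{-i}]\subset\ell^2$, a compact convex set of diameter less than 1. Define
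$$\mu(G)=\mathsf E_G\,\phi(Y).$$
Then $\mu(Q_j)\to\mu(G)$ if and only if $M_{Q_j}\to M_G$ weakly.

Fix $\varepsilon\in(0,1]$ and divide the studies into consecutive stages. In stage $s$, run Lemma 1 afresh on $X_t=\phi(Y_t)$, using $\delta_s=1/s$, a net of size $K_s$, and $\kappa_s=\varepsilon2^{-s}/K_s$. Let $D_s$ be the resulting constant, and let stage $s$ last for $s(D_1+\cdots+D_{s+1})$ studies.

Label the net points of all stages consecutively by $k=1,2,\ldots$, and put $q_{t,k}=0$ outside the stage of label $k$. For a label in stage $s$, define
$$\mathcal Q_k=\{G:\|\mu(G)-x_k\|\le4\delta_s\}.$$
Let $\mathcal Q_0$ be the set of all priors.

Split $R_t$ into two independent uniforms. Use the first to draw a label $J_t$, equal to $k$ with probability $q_{t,k}$ and to 0 with the remaining probability. Keep the second, $R_t'$, for the IM. The announcement in study $t$ is $\mathcal Q_{J_t}$.

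Given a scenario and a bounded stopping time $\tau$, define
$$n_k=\mathsf E\sum_{t\le\tau}1(J_t=k),\qquad G_k(\cdot)=\frac1{n_k}\,\mathsf E\sum_{t\le\tau}1(J_t=k,\ \Theta_t\in\cdot).$$
Labels with $n_k=0$ are ignored. Thus $G_k$ is the distribution of the parameter over the studies in which label $k$ is used. Conditioning on $\mathcal F_{t-1}$ and $J_t$ shows that, for bounded measurable functions $g_k$,
$$\mathsf E\sum_{t\le\tau}g_{J_t}(R_t',Y_t,\Theta_t)=\sum_kn_k\,\mathsf E_{G_k}g_k(R,Y,\Theta).\tag{6}$$

**Proposition 3** (the announcements are true). *In every scenario and for every bounded stopping time,*
$$\sum_{k:\,G_k\notin\mathcal Q_k}n_k\le\varepsilon.$$
*Moreover, when $\tau=n$, we have $n_0=o(n)$ uniformly over scenarios.*

*Proof.* Let $k$ belong to stage $s$. The weight $q_{t,k}$ and the event $\{\tau\ge t\}$ are $\mathcal F_{t-1}$-measurable, and $J_t$ and $Y_t$ are conditionally independent given $\mathcal F_{t-1}$. Therefore
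$$\mathsf E\sum_{t\le\tau}q_{t,k}=n_k,\qquad\mathsf E\sum_{t\le\tau}q_{t,k}\{\phi(Y_t)-x_k\}=n_k\{\mu(G_k)-x_k\}.$$
By (4) and Jensen's inequality,
$$n_k\|\mu(G_k)-x_k\|\le2\delta_s(\kappa_s+n_k).$$
So either $n_k<\kappa_s$ or $G_k\in\mathcal Q_k$. Labels of the first kind contribute at most $\sum_sK_s\kappa_s=\varepsilon$.

If study $n$ lies in stage $s+1$, then $n_0\le D_1+\cdots+D_{s+1}\le n/s$. ∎

Now attach to each label a strongly valid one-study IM $\pi^k$ that is invulnerable relative to $\mathcal Q_k$. Use the vacuous IM if $k=0$ or $\mathcal Q_k$ is empty. The *assembled IM* applies $\pi^{J_t}$ to $(R_t',Y_t)$.

**Proposition 4** (one-study properties carry over).

*(a) The assembled IM is strongly valid and $\varepsilon$-invulnerable.*

*(b) Let $g_k(R,Y)\ge0$ be uniformly bounded, and let $v\ge0$ be a function of the prior. Suppose that*
$$\limsup_j\mathsf E_{Q_j}g_{k_j}\le v(G)\quad\text{whenever }k_j\to\infty,\ Q_j\in\mathcal Q_{k_j},\ Q_j\to G.\tag{7}$$
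*Then $\limsup_nn^{-1}\mathsf E\sum_{t\le n}g_{J_t}(R_t',Y_t)$ is at most $\sup_Gv(G)$ in every tight scenario, and at most $v(G)$ in the iid-$G$ scenario.*

*Proof.* (a) Validity follows by conditioning on $\mathcal F_{t-1}$ and $J_t$. Apply (6) to the payoffs (1). Labels with $G_k\in\mathcal Q_k$ contribute non-negative terms. Payoffs are at least $-1$, so by Proposition 3 the other labels contribute at least $-\varepsilon$.

(b) Take $\tau=n$ and fix $\eta>0$. In a tight scenario, choose compact sets $B_i$, $i\ge1$, with $\bar G_n(B_i^c)\le\eta4^{-i}$ for all $n$. The set
$$\mathcal C=\{Q:Q(B_i^c)\le2^{-i}\text{ for all }i\}$$
is compact. Since $\sum_kn_kG_k=n\bar G_n$, Markov's inequality gives $\sum_{k:G_k\notin\mathcal C}n_k\le\eta n$.

By compactness and (7), there is a $k_0$ such that $\mathsf E_Qg_k\le\sup_{\mathcal C}v+\eta$ for all $k\ge k_0$ and $Q\in\mathcal Q_k\cap\mathcal C$. The labels $1\le k<k_0$ are confined to finitely many studies. By Proposition 3, label 0 and the labels with $G_k\notin\mathcal Q_k$ have total weight $o(n)$. The first claim follows from (6) on letting $n\to\infty$ and then $\eta\to0$.

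In the iid-$G$ scenario, $\Theta_t$ is independent of $J_t$, so every $G_k$ equals $G$. The same argument applies with $\mathcal C=\{G\}$. ∎

## 5 Striking the balance

### 5.1 The optimal IM

Fix a cap $L\in(0,\infty)$ and a probability density $\omega$ on $(0,1)$, extended by zero to $\mathbb R$. Measure the imprecision of a contour by
$$c(\pi)=\int_0^1\min\{L,\operatorname{diam}C_\alpha(\pi)\}\,\omega(\alpha)\,d\alpha.$$
This is a level-averaged size criterion of the kind studied by Raner (2026). The cap gives an occasional vacuous report a finite cost. Define
$$V(G)=\inf\{\mathsf E_Gc(\pi):\pi\text{ is strongly valid and invulnerable relative to }[G]\},$$
where the infimum is over one-study IMs, and put $V^*=\sup_GV(G)$.

An announcement locates $M_G$ only approximately, and a sequential IM is only approximately invulnerable. The next lemma closes both gaps.

**Lemma 2** (repair). *Fix $G$. Let $\pi^n$ be strongly valid one-study IMs whose payoffs satisfy $\mathsf E_Qf^{H,\alpha}\ge-e_n$ for all $Q\in[G]$, $H$ and $\alpha$, where $e_n\to0$. Let $v>\liminf_n\mathsf E_Gc(\pi^n)$. Then there are $r>0$ and a strongly valid one-study IM $\tilde\pi$ that is invulnerable relative to*
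$$\mathcal B=\{Q:\|\mu(Q)-\mu(G)\|\le r\}$$
*and satisfies $\mathsf E_Qc(\tilde\pi)<v$ for all $Q\in\mathcal B$.*

*Proof.* Pass to a subsequence along which $\mathsf E_Gc(\pi^n)\to v_0<v$. Let
$$\Delta(\eta)=\int_{\mathbb R}|\omega(\alpha+2\eta)-\omega(\alpha)|\,d\alpha,$$
which tends to 0 with $\eta$. Choose $\eta<1/2$, the reciprocal of an integer, such that $4\eta+L\eta+L\Delta(\eta)<v-v_0$.

*Step 1: round the reports and discard the rare ones.* Choose $B=\{\theta\in\mathbb T:|\theta|\le\ell\}$ with $G(B^c)\le\eta^2$. Partition $\mathbb T$ into the cell $T_0=\{\theta\in\mathbb T:|\theta|>\ell+L\}$ and finitely many Borel cells $T_i$ of diameter at most $\eta$, omitting empty cells. Let $b_i$ be the least multiple of $\eta$ strictly greater than $\overline\Pi^n(T_i)$, and put
$$\hat\pi(\theta)=\min\big[1,\ \eta+\max\{b_i:\operatorname{dist}(\theta,T_i)<\eta\}\big].$$

The vector $b=(b_i)$ takes values in a fixed finite set, and its law is the same under every $Q\in[G]$. Probabilities $\mathsf P$ in this proof refer to the common law of $(R,Y)$ under these priors. Pass to a further subsequence along which the law of $b$ converges. Let $\mathcal S$ be the set of values with positive limiting probability, and let $\xi>0$ be the least of these limits. Then $\mathsf P(b\notin\mathcal S)\to0$.

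Put $\tilde\pi=\hat\pi$ if $b\in\mathcal S$, and $\tilde\pi\equiv1$ otherwise. Since $\tilde\pi\ge\pi^n$, it is strongly valid. It can be made Borel by setting it equal to 1 on a $(\text{Lebesgue}\times\nu)$-null set.

*Step 2: bound the cost.* Let $2\eta<\alpha<1$ and $C=C_{\alpha-2\eta}(\pi^n)$. If $\hat\pi(\theta)>\alpha$, then $\theta$ is within $\eta$ of a cell that meets $C$.

Suppose that $\overline\Pi^n(B)\ge1-\eta$, so that $C$ meets $B$. If $C$ also meets $T_0$, its diameter exceeds $L$. Otherwise every point of $C_\alpha(\hat\pi)$ is within $2\eta$ of $C$. In both cases, the capped diameter of $C_\alpha(\hat\pi)$ exceeds that of $C$ by at most $4\eta$. Integrating, with the bound $L$ for $\alpha\le2\eta$, gives
$$c(\hat\pi)\le c(\pi^n)+4\eta+L\Delta(\eta).$$
The assumed payoff bound for the bet $(B,1-\eta)$ controls the remaining event:
$$\eta\,\mathsf P\{\overline\Pi^n(B)<1-\eta\}\le G(B^c)+e_n\le\eta^2+e_n.$$
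Consequently $\limsup_n\mathsf E_Gc(\tilde\pi)\le v_0+4\eta+L\Delta(\eta)+L\eta<v$.

*Step 3: reduce to finitely many bets.* For a non-empty set $I$ of cell indices and a multiple $a\in(0,1)$ of $\eta$, put $T_I=\bigcup_{i\in I}T_i$ and
$$h_I(\theta)=\min\{1,\operatorname{dist}(\theta,\mathbb T\setminus T_I)/\eta\},$$
$$A_{I,a}=\{\max_{i\in I}b_i\le a\}=\{\overline\Pi^n(T_I)<a\},$$
$$g_{I,a}=\{a+\eta-h_I(\Theta)\}\,1(A_{I,a})\,1(b\in\mathcal S).$$
The distance to the empty set is taken to be infinite. The function $h_I$ is continuous, and $h_I\le1_{T_I}$.

Consider a bet $(H,\alpha)$ against $\tilde\pi$. If $H$ is empty, the payoff is non-negative. Otherwise let $I$ index the cells at distance less than $\eta$ from some point of $H$, so that $h_I=1$ on $H$. Let $a$ be the largest multiple of $\eta$ with $a+\eta<\alpha$. If $a\le0$, no bet is ever made. If $a>0$, a bet is made exactly on $A_{I,a}\cap\{b\in\mathcal S\}$, and the payoff is at least $g_{I,a}$. So it suffices to give each $g_{I,a}$ a non-negative expectation.

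*Step 4: obtain a strict margin.* The assumed payoff bound for the bet $(T_I,a)$ against $\pi^n$ gives, for every $Q\in[G]$,
$$\mathsf E_Qg_{I,a}\ge-e_n-\mathsf P(b\notin\mathcal S)+\eta\,\mathsf P(A_{I,a},\,b\in\mathcal S).$$
If no member of $\mathcal S$ satisfies $\max_{i\in I}b_i\le a$, then $g_{I,a}\equiv0$. Otherwise the right side is at least $\eta\xi-o(1)$.

Fix a sufficiently large $n$. Throughout $[G]$ we then have $\mathsf E_Qc(\tilde\pi)<v$, and $\mathsf E_Qg_{I,a}>0$ for each non-zero $g_{I,a}$. These finitely many expectations are continuous in $Q$, by F1 and the continuity of $h_I$. So the strict inequalities hold on an open set containing $[G]$. By F2, that set contains $\mathcal B$ for some $r>0$. ∎

Say that a sequential IM has *sublinear loss* if there are $e_n\to0$ such that $\mathsf E\sum_{t\le n}f_t^{H,\alpha}\ge-ne_n$ for all $H$, all $\alpha$ and all iid scenarios. This is much weaker than $\varepsilon$-invulnerability. Write $\bar c_n=n^{-1}\sum_{t\le n}\mathsf Ec(\pi_t)$ for the average imprecision.

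**Theorem 1** (the exact balance).

*(a) For every $\varepsilon>0$ there is a strongly valid, $\varepsilon$-invulnerable sequential IM such that*

- *$\bar c_n\to V(G)$ in the iid-$G$ scenario, for every prior $G$;*
- *$\limsup_n\bar c_n\le V^*$ in every tight scenario.*

*(b) Every strongly valid sequential IM with sublinear loss has $\liminf_n\bar c_n\ge V(G)$ in the iid-$G$ scenario, for every $G$. In particular, neither $V(G)$ nor $V^*$ can be lowered in (a).*

*Proof.* I begin with (b). Define a one-study IM $\pi^n$ as follows. Use the seed to draw $t$ uniformly from $\{1,\ldots,n\}$, together with seeds $R_1,\ldots,R_t$ and independent data $Y_1,\ldots,Y_{t-1}$ from $M_G$. Then return the sequential IM's $t$th report, with the actual data in place of $Y_t$.

This IM is strongly valid. To see this at $\theta$, apply sequential validity in the scenario where the first $t-1$ parameters are iid from $G$ and $\Theta_t=\theta$.

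For every $Q\in[G]$, the simulated past has the same law as the observable past in the iid-$Q$ scenario. The expected payoff of $\pi^n$ under $Q$ is therefore the average expected payoff of the first $n$ studies in that scenario, which is at least $-e_n$. Likewise $\mathsf E_Gc(\pi^n)=\bar c_n$. Since $[G]\subseteq\mathcal B$, Lemma 2 gives $V(G)<v$ for every $v>\liminf_n\bar c_n$. This proves (b).

For (a), we may assume $\varepsilon\le1$. For each $k\ge1$ with $\mathcal Q_k$ non-empty, put
$$W_k=\inf_\pi\ \sup_{Q\in\mathcal Q_k}\mathsf E_Qc(\pi).$$
The infimum is over strongly valid one-study IMs that are invulnerable relative to $\mathcal Q_k$, and the vacuous IM is one of these. Choose $\pi^k$ within $1/k$ of the infimum. By Proposition 4(a), the assembled IM is strongly valid and $\varepsilon$-invulnerable.

Suppose that $k_j\to\infty$, $Q_j\in\mathcal Q_{k_j}$ and $Q_j\to G$. Given $v>V(G)$, apply Lemma 2 to a constant sequence consisting of an IM that is eligible in the definition of $V(G)$ and has cost below $v$. We have $\mu(Q_j)\to\mu(G)$, and the diameter of $\mu(\mathcal Q_{k_j})$ tends to zero. So eventually $\mathcal Q_{k_j}\subseteq\mathcal B$ and $W_{k_j}\le v$.

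Thus (7) holds for $g_k=c(\pi^k)$, with $V$ as the bounding function. Proposition 4(b) gives both upper bounds, and part (b) gives the matching lower bound in iid scenarios. ∎

The optimal precision does not depend on $\varepsilon>0$. A career allowance of one cent buys as much precision as an allowance growing like $n/\log n$. By Proposition 1, an allowance of zero typically buys none.

A smaller allowance costs only a longer start. If $\mathbb T$ is compact, the proof shows that $\limsup_kW_k\le V^*$. Given $\zeta>0$, one can therefore run a single late stage forever, with $\kappa=\varepsilon/K$. By (6), in every scenario and for every $n$,
$$\bar c_n\le V^*+\zeta+L(D+\varepsilon)/n,$$
where $D=O(\log^2(1/\varepsilon))$ for fixed $\zeta$.

Some delay is necessary. Suppose that $\pi_n(\theta')<\alpha$ with probability at least $1/2$ when $\Theta_t\equiv\theta$. Then (3) and the data-processing inequality give
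$$n\operatorname{KL}(\mathsf P_\theta,\mathsf P_{\theta'})\ge\tfrac12\log\{(1-\alpha)/\varepsilon\}-\log2.$$

### 5.2 Adjusting a given IM

To see how small the cost is, start from any non-randomized, strongly valid contour $\rho_y(\theta)$ that is continuous in $\theta$. For a partial prior $\mathcal Q$, define
$$F_y^{\mathcal Q}(a)=\inf_{b>a}\ \sup_{Q\in\mathcal Q:\,m_Q(y)>0}Q\{\rho_y(\Theta)<b\mid y\},$$
$$\pi_y^{\mathcal Q}(\theta)=\max\{\rho_y(\theta),\,F_y^{\mathcal Q}(\rho_y(\theta))\}.\tag{8}$$
Here $Q(\cdot\mid y)$ is the posterior, and an empty supremum is 0. The second term in (8) is a probability-to-possibility transform (Dubois et al., 2004) of the generalized Bayes posterior. By A1, the posterior is continuous in $Q$ wherever $m_Q(y)>0$. The supremum can therefore be restricted to a countable dense subset of $\mathcal Q$, and (8) is Borel.

This IM is strongly valid because it dominates $\rho$. Also, $F_y^{\mathcal Q}$ dominates the posterior distribution function of $\rho_y(\Theta)$ under each $Q\in\mathcal Q$. Hence, whenever $m_Q(y)>0$,
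$$Q\{\pi_y^{\mathcal Q}(\Theta)\le\alpha\mid y\}\le\alpha.\tag{9}$$
If $\overline\Pi(H)<\alpha$, then (9) gives $Q(H\mid y)\le\alpha$, so the IM is invulnerable relative to $\mathcal Q$. Strong validity and invulnerability are thus compatible in one study for any partial prior, although (8) is no sharper than generalized Bayes. The announcements make it informative without prior information.

**Theorem 2** (a bounded cost, with protection against selection). *The IM assembled from $\pi^k=\pi^{\mathcal Q_k}$ is strongly valid and $\varepsilon$-invulnerable. It also has the following properties for every $\alpha\in(0,1)$.*

*(a) Let $S_t=S(J_t,Y_t)$ for any Borel rule $S$ with values in $\{0,1\}$. In every scenario and at every bounded stopping time,*
$$\mathsf E\sum_{t\le\tau}S_t\,1\{\Theta_t\notin C_\alpha(\pi_t)\}\le\alpha\,\mathsf E\sum_{t\le\tau}S_t+\varepsilon.$$

*(b) Suppose mixtures are identifiable, meaning $[G]=\{G\}$ for all $G$. In every tight scenario and for every $u\in(0,1)$,*
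$$\limsup_n\frac1n\sum_{t\le n}\mathsf P\{C_\alpha(\pi_t)\not\subseteq C_{\alpha u}(\rho_{Y_t})\}\le u.$$

*Proof.* The opening claim is Proposition 4(a). For (a), put
$$g_k=S(k,Y)\,[\alpha-1\{\Theta\notin C_\alpha(\pi^k)\}].$$
By (9), its expectation is non-negative under every $Q\in\mathcal Q_k$. This is also true for the vacuous IM at label 0. Apply (6) and Proposition 3.

For (b), put $g_k(y)=1\{F_y^{\mathcal Q_k}(\alpha u)>\alpha\}$, with $g_k\equiv1$ if $k=0$ or $\mathcal Q_k$ is empty. If $g_k(y)=0$, then $C_\alpha(\pi^k_y)\subseteq C_{\alpha u}(\rho_y)$. It therefore suffices to verify (7) with $v\equiv u$.

Let $k_j$, $Q_j$ and $G$ be as in (7). Every choice of $Q_j'\in\mathcal Q_{k_j}$ has $\mu(Q_j')\to\mu(G)$, so $Q_j'\to G$ by F2 and identifiability. When $m_G(y)>0$, the posteriors converge too. Applying the portmanteau theorem to the closed sets $\{\rho_y\le b\}$ and letting $b\downarrow\alpha u$ gives
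$$\limsup_jF_y^{\mathcal Q_{k_j}}(\alpha u)\le G\{\rho_y(\Theta)\le\alpha u\mid y\}.$$
By F1 and the reverse Fatou lemma,
$$\limsup_j\mathsf E_{Q_j}g_{k_j}\le M_G\big\{y:G\{\rho_y(\Theta)\le\alpha u\mid y\}\ge\alpha\big\}.$$
The posterior probability on the right has mean at most $\alpha u$, by strong validity of $\rho$. Markov's inequality bounds the right side by $u$. ∎

The report is determined by $(J_t,Y_t)$, so part (a) covers selection based on both the data and the reported regions. Part (b) says that, in the long run, the adjustment costs no more than replacing the level $\alpha$ by $\alpha U$, with $U$ uniform on $(0,1)$. This bound does not depend on the model or its dimension.

### 5.3 Illustrations

*A normal mean.* Let $Y\sim\mathsf N(\theta,1)$ and $\rho_y(\theta)=2\Phi(-|y-\theta|)$. Normal location mixtures are identifiable. The regions in Theorem 2 are intervals centered at $Y_t$, with possibly infinite half-widths $r_t\ge z=\Phi^{-1}(1-\alpha/2)$. For $r>z$, take $u=2\Phi(-r)/\alpha$ and integrate over $r$. In every tight scenario and for every cap $L$,
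$$\limsup_n\frac1n\sum_{t\le n}\mathsf E\min(r_t,L)\le z+\int_z^\infty\frac{2\Phi(-r)}{\alpha}\,dr=\frac{2\varphi(z)}{\alpha},$$
where $\varphi$ is the standard normal density. At the 95% level this is 2.34, against the classical 1.96. At the 99% level it is 2.89, against 2.58.

The optimal IM can even beat the classical one. For $G=\delta_0$, put $\pi_y(0)=1$ and $\pi_y(\theta)=\Phi\{\operatorname{sign}(\theta)(y-\theta)\}$ for $\theta\ne0$. This contour is strongly valid. It is invulnerable relative to $\{\delta_0\}$ because it never bets against a hypothesis containing 0. Its regions are the intervals of Pratt (1961), whose expected length under $\delta_0$ at the 95% level is 3.33 rather than 3.92. When all effects are null, the IM in Theorem 1 has limiting cost no greater than that of this contour, without being told that they are null.

*Fisher's dice.* Let $Y$ count the Aces in $N$ tosses of a die with Ace probability $\theta$, with a new die for each study. Mixtures are not identifiable here, since $M_G$ determines only $N$ moments of $G$. The classical order of precision is still attainable.

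Let $h\ge1$ be an integer with $k=y+h\le N$. For $\theta\ge k/N$,
$$p_\theta(y)\le p_\theta(k)\prod_{i=0}^{h-1}\frac{(k-i)(N-k)}{k(N-k+i+1)}\le e^{-h(h-1)/(2N)}p_\theta(k).$$
Integrate this bound and its mirror image, setting $m_G=0$ outside $\{0,\ldots,N\}$. For every $Q\in[G]$,
$$Q\{|\Theta-y/N|\ge h/N\mid y\}\le e^{-h(h-1)/(2N)}\,\frac{m_G(y+h)+m_G(y-h)}{m_G(y)}.\tag{10}$$
The right side has $M_G$-mean at most $a_h=2e^{-h(h-1)/(2N)}$.

Use (8) with $\mathcal Q=[G]$ and the contour $\rho_y(\theta)=\min\{1,2e^{-2N(\theta-y/N)^2}\}$, which is strongly valid by Hoeffding's inequality. If both $a_h$ and the right side of (10) are at most $\alpha$, then $C_\alpha$ lies within $h/N$ of $y/N$. By Markov's inequality,
$$\mathsf P\{\operatorname{diam}C_\alpha>2h/N\}\le\min(1,a_h/\alpha).$$
Summing over $h$ gives an expected diameter of $O(\sqrt{\log(2/\alpha)/N})$, uniformly in $G$. So $V^*=O(N^{-1/2})$ for bounded $\omega$, and Theorem 1 attains this however the dice are supplied.

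## 6 Conclusion

Martin's question was whether frequentist validity, protection against side-bets and useful precision can be had together. Without a prior they cannot be had in one study. Over a career they can, for an arbitrarily small allowance, and Theorem 1 gives the exact precision available. The theorem also gives partial priors an operational role. Even when nobody holds one, Martin's one-study condition relative to $[G]$ determines what a prior-free statistician can achieve.

The results have limits. The monetary guarantee is in expectation, as in the original definition, and it concerns a betting rule held fixed across studies. The studies share a sampling model. The statistician randomizes, and Nature must not see the current seed. Validity and invulnerability hold from the first study, but optimal precision is reached only asymptotically, and the nets in Section 4 are far too large for practical use. How quickly $V(G)$ can be approached, and whether an efficient algorithm can do it, remain open.
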